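# CAPACITATED FACILITY LOCATION WITH UNIMODAL SERVICE COSTS AND COMPARABLE PRICES OR SIZES: MODEL, APPROXIMATION SCHEME, AND APPLICATION TO COMPRESSOR ALLOCATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Compressors of unlimited capacity can be allocated to gas-lifted wells in polynomial time, but hard capacities make the problem strongly NP-hard. This paper gives a polynomial-time approximation scheme for splittable demands, a fixed number of operating periods, and service costs that are unimodal in the pressure order. The scheme requires that any two capacitated compressors have either their prices or their capacities within a constant factor. In particular, capacities may be arbitrary when prices are equal. No capacity is exceeded. The error is at most $\varepsilon$ times the price of the capacitated compressors in an optimal solution, so the algorithm is exact on the uncapacitated problem.

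## 1. MOTIVATION

A gas-lifted well can be supplied by any compressor of sufficient pressure, at a loss that grows with the excess pressure. Camponogara et al. (2006) modeled the choice of compressors as a facility location problem, the compressor allocation problem (CAP), and solved it in $O(mn^2)$ time for $m$ wells and $n$ pressure levels. Their compressors deliver any amount of gas. They left capacities and time-dependent demands for future research.

With capacities, CAP becomes multi-item lot-sizing with joint set-up costs, in which pressure levels play the role of ordering dates. Exact algorithms and approximation schemes are available when holding costs are ranked or have the Monge property (Even et al., 2008; Anily et al., 2009; Paul and Williamson, 2020). For general monotone costs, Levi et al. (2008) proved strong NP-hardness and gave a 2-approximation for equal capacities. Li (2017) gave a 10-approximation for unequal capacities. These are the best published guarantees known to us.

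This paper obtains the factor $1+\varepsilon$ whenever no capacitated facility is both much larger and much more expensive than another. The condition allows arbitrary capacities, spread over any number of scales, if the installation costs are within a constant factor. It also allows arbitrary installation costs if the capacities are within a constant factor. Demands are splittable and may vary over a fixed number of periods. Service costs need only be unimodal, which covers backlogging and time windows. The case in which prices and capacities grow together without bound is not settled here.

## 2. PROBLEM FORMULATION

Let $N=\{1,\ldots,n\}$ be the facilities, in order of decreasing pressure. Facility $j$ has an installation cost, or *price*, $a_j\geqslant0$ and a capacity $u_j\in(0,\infty]$. A client is a well in one of $T$ operating periods, so the set $M$ of $m$ clients is partitioned into $M_1,\ldots,M_T$. Client $i$ has demand $d_i>0$. Serving all of it from $j$ costs $c_{ij}\geqslant0$, with $c_{ij}=\infty$ outside a nonempty set $N_i$ of admissible facilities. Finite data are rational. The problem is:

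$$\text{Minimize } J=\sum_{j\in N}a_jy_j+\sum_{i\in M}\sum_{j\in N_i}c_{ij}x_{ij}\tag{1a}$$

Subject to:

$$0\leqslant x_{ij}\leqslant y_j,\quad i\in M,\ j\in N_i\tag{1b}$$

$$\sum_{j\in N_i}x_{ij}=1,\quad i\in M\tag{1c}$$

$$\sum_{i\in M_t:\,j\in N_i}d_ix_{ij}\leqslant u_j,\quad j\in N,\ t=1,\ldots,T\tag{1d}$$

$$y_j\in\{0,1\},\quad j\in N\tag{1e}$$

For fixed $y$ this is a transportation problem in each period. Hence $x$ can be taken binary when all demands are 1 and the finite capacities are integers. Call a facility *limited* if $a_j>0$ and $u_j<\infty$.

**Assumption 1.** For a constant $\rho\geqslant1$:

1. $c_{ik}\leqslant\max\{c_{ij},c_{il}\}$ for every client $i$ and all $j<k<l$;
2. if $j$ and $k$ are limited and $a_j>\rho a_k$, then $u_j\leqslant\rho u_k$.

The instances of Camponogara et al. (2006) satisfy both conditions: each row of costs is non-increasing until it becomes infinite, and no facility is limited.

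## 3. LOCAL SEARCH ALGORITHM

### 3.1 Background

Local search repeatedly opens and closes a bounded number of facilities. We analyze it by splitting the difference between two solutions into such exchanges. This strategy is due to Mustafa and Ray (2010) and Chan and Har-Peled (2012), and Friggstad et al. (2019) applied it to uncapacitated facility location.

Several other tools are borrowed:

- the decomposition of two assignments into paths (Korupolu et al., 2000);
- the scaling of prices (Charikar and Guha, 2005);
- shifted grids (Hochbaum and Maass, 1985);
- linear grouping (Fernandez de la Vega and Lueker, 1981);
- the splitting rule of B-trees (Bayer and McCreight, 1972).

We also use the *Steinitz lemma* (Grinberg and Sevast'yanov, 1980): vectors of norm at most $w$ that sum to zero in a $D$-dimensional normed space can be ordered so that every partial sum has norm at most $Dw$.

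### 3.2 Recursive Formulation

Facilities of infinite capacity are handled by a recursion in the manner of Wagner and Whitin (1958) and Camponogara et al. (2006). Let $N^\infty$ consist of these facilities and two dummies, $0$ and $n+1$, which have price zero and can serve nobody. Let $r_i$ be a facility that minimizes $c_{ij}$.

For $j<k$ in $N^\infty$, sub-problem $(j,k)$ has the clients with $j\leqslant r_i<k$. Its facilities are $j$ and $k$, at price zero, and those of finite capacity between them. Given values $\hat J_{jk}$ for the sub-problems, put

$$\hat J(n+1)=0,\qquad \hat J(j)=\min_{k\in N^\infty,\,k>j}\{a_k+\hat J_{jk}+\hat J(k)\}.\tag{2}$$

In a sub-problem, facilities of price zero are always open. For a set $S$ of limited facilities, let $a(S)$ be its price, $C(S)$ the least service cost when $S$ is open, and $J(S)=a(S)+C(S)$. The set is *feasible* if $C(S)<\infty$. Given $\varepsilon\in(0,1]$, put $\varepsilon'=\varepsilon/5$ and

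$$\Phi(S)=C(S)+a(S)/(1-\varepsilon').$$

Let $p$ be the constant that Lemma 4 provides for $\varepsilon'$.

**Local Search Algorithm**

1. For each sub-problem $(j,k)$, and each $A$ that is zero or a price in it:
   - Let $S$ contain all its limited facilities of price at most $A$. Skip $A$ if $S$ is infeasible.
   - Repeat $\lceil24n^2\ln(2n/\varepsilon')\rceil$ times: replace $S$ by a set $S'$ of such facilities that minimizes $\Phi$ subject to $|S'\triangle S|\leqslant p$.
2. Let $\hat J_{jk}$ be the least $J(S)$ met in sub-problem $(j,k)$, or $\infty$ if every $A$ was skipped.
3. Evaluate (2) and return the union of the solutions that yield $\hat J(0)$.

### 3.3 Rerouting Along Paths

In Sections 3.3–3.5, fix feasible sets $S$ and $O$ of one sub-problem, and put $X=S\setminus O$ and $Y=O\setminus S$. The constructions serve only the analysis.

Scale demands and finite capacities to integers, and take optimal assignments of the demand units for $S$ and for $O$. For each unit assigned differently, draw an arc from its old facility to its new one, weighted by its change in cost. In each period, decompose the arcs into cycles and simple paths, with paths leading from facilities that lose load to facilities that gain load.

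To *execute* an arc is to move its unit. Write $s(P)$ and $o(P)$ for the start and end of a path $P$. Its inner nodes are open in both solutions.

A cycle, or a path not ending in $Y$, can be executed in the assignment for $S$, so its weight is nonnegative. A path not starting in $X$ can be reversed in the assignment for $O$, so its weight is nonpositive. Discard the cycles and the paths with no end in $X\cup Y$.

Add trivial paths without arcs so that, in each period, every $j\in X$ starts exactly $u_j$ paths and every $j\in Y$ ends exactly $u_j$ paths. By subdividing the units, we may assume that capacities exceed any given constant and that paths come in identical pairs, one *red* and one *blue*.

A path from $X$ to $Y$ is *principal*. Its *window* $H(P)$ is the smallest interval of facilities containing its nodes. Let $\alpha(P)$ be the greatest weight of an initial segment of $P$, possibly empty. Let the *peak* $v(P)$ be the last node of such a segment, and let $-\beta(P)$ be the weight of the rest of $P$.

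For a non-principal path starting in $X$, let $\alpha$ be its weight and $\beta=0$. For one ending in $Y$, let $-\beta$ be its weight and $\alpha=0$. Then

$$\alpha,\beta\geqslant0,\qquad\sum_P(\alpha(P)-\beta(P))\leqslant C(O)-C(S).\tag{3}$$

An *exchange* consists of:

- a set $S'$ with $S\cap O\subseteq S'\subseteq S\cup O$;
- a set $\mathcal A$ of paths starting in $X$, which includes all paths starting in $X\setminus S'$;
- a set $\mathcal B$ of paths ending in $Y\cap S'$.

Its *requests* are the principal paths in $\mathcal A\setminus\mathcal B$. A path $P$ provides a *slot*, in its own period,

- at $v(P)$, if $P$ is principal and $P\in\mathcal B\setminus\mathcal A$;
- at $s(P)$, if $P\in\mathcal A$ and $s(P)\in S'$;
- at $o(P)$, if $P\notin\mathcal B$ and $o(P)\in Y\cap S'$.

**Lemma 1.** Suppose that the requests can be given distinct slots, each in the period and the window of its request. Then $S'$ is feasible and $C(S')\leqslant C(S)+\alpha(\mathcal A)-\beta(\mathcal B)$.

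**Proof:** Start from the assignment for $S$. Execute the paths in $\mathcal A\cap\mathcal B$ and the non-principal paths in $\mathcal A\cup\mathcal B$. Execute each principal path in $\mathcal B\setminus\mathcal A$ from its peak onward, at cost $-\beta(P)$.

If a request $P$ has its slot at $k$, choose an arc of $P$ whose ends enclose $k$. Execute the preceding arcs and move the unit of this arc to $k$. The net effect is to transfer one unit of load from $s(P)$ to $k$. By Assumption 1(1), the cost is at most the larger weight of two consecutive initial segments, hence at most $\alpha(P)$. Different paths move different units, so the cost bound follows.

Closed facilities lose all their load and have no slots. A slot at a peak is a place that was vacated there, or left unused if the peak is $o(P)$. At an open member of $X\cup Y$, each of its $u_j$ paths accounts for at most one unit, including the unit that fills its slot. Any other facility gains net load only from paths ending there, so its load is at most the larger of its two original loads. ■

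The next lemma supplies slots by keeping members of $X$ open (*guards*) or by opening further members of $Y$ (*extras*).

**Lemma 2.**

(a) Let $Q\subseteq X$ have all its paths in $\mathcal A$ and capacities at least $w$. Let $\mathcal Z$ be a set of requests starting in $Q$. Keep open the first and the last $\lceil|\mathcal Z|/w\rceil$ members of $Q$, or all of $Q$ if it has fewer. These guards can take every request of $\mathcal Z$ that starts at a guard or ends outside the interval spanned by $Q$.

(b) Suppose that some requests have *targets* in $Y$, with $j$ the target of at most $u_j$ requests per period. Partition them into *bundles*. Each bundle $B$ has an *anchor* on the line, and its targets have capacity at least $w_B$ and price at most $a_B$. Then every request can be sent to a facility between its anchor and its target, within capacities, using at most $\sum_B(|B|/w_B+2T)$ of the targets. Their total price is at most $\sum_Ba_B(|B|/w_B+2T)$.

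**Proof:** (a) A request starting at a guard takes its own slot. Any other request under consideration has all the guards of one side in its window, and these have at least $|\mathcal Z|$ slots per period.

(b) Allow a request to use any target of its bundle between the anchor and its own target. Among assignments respecting capacities, minimize the total distance to the anchors.

Consider a facility used in some period. If it is full, divide its price among its requests, each of which pays at most $a_B/w_B$. Otherwise, take a bundle that uses it. By minimality, it is the farthest facility used by that bundle in that period on its side of the anchor. Each bundle pays for at most $2T$ such facilities. Unit prices give the bound on the number. ■

### 3.4 Partitioning the Paths

In a partition of an ordered set, a *break* is a pair of consecutive elements in different parts. A path is *outgoing* for a part that contains its start but not its end, and *incoming* in the opposite case.

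**Lemma 3.** For every $\eta\in(0,1]$ there is $K=K(\eta,T)$ with the following property. Let $V\subseteq X\cup Y$, and let $\mathcal P$ be the principal paths with both ends in $V$. Suppose that each member of $V$ is an end of at most $\mu$ of them, where $\mu\geqslant K$. Then $V$ has a partition into parts of size at most $K$ such that:

1. there are at most $\eta|V|$ breaks;
2. all but $\eta\mu|V|$ of the outgoing paths $P\in\mathcal P$ can be matched to distinct incoming paths $P'\in\mathcal P$ of the same part and period, with $v(P')\in H(P)$.

**Proof:** Put

$$g=\lceil16/\eta\rceil,\quad q=2T,\quad R=g^g,\quad\delta=\frac1{10Rg^2q^2},$$

$$D=4qRg^2/\delta,\quad L=8Dg^2/\delta,\quad\Lambda=7gqL.$$

Choose an integer $F$ with $g^F\geqslant L\Lambda^{2g/\delta+1}$, and let $K=g^{g(F+2)+F}$. If $|V|\leqslant K$, one part suffices. Assume that $|V|>K$.

*Step 1: grids.* Map the facilities increasingly into $(0,|V|+1)$, sending $V$ onto $1,\ldots,|V|$. Windows become real intervals of length at least 1.

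Draw $e$ uniformly from $\{1,\ldots,g(F+2)\}$. Put $b=g^e$ and $\lambda_h=bg^FR^h$, for $h=0,1,\ldots$ until $\lambda_h\geqslant g(|V|+1)$. Cut the line into half-open *blocks* of length $b$ and *cells* of level $h$ and length $\lambda_h$. All these grids have one common uniformly random offset, so they are nested.

A path is *short* if its window lies in a block. It is *long* if, for some $h\geqslant0$, its window has length at least $4\lambda_h$ and lies in a cell of level $h+1$. That cell is unique and is the *frame* of the path.

Consider a window of length in $[g^x,g^{x+1})$, with $x$ an integer. The event $e-1\leqslant x\leqslant e+F$ has probability at most $1/g$. The event that $x$ is congruent to $e+F$ or $e+F-1$ modulo $g$ has probability $2/g$. Outside these events, the length is below $b/g$ or lies in some $[g\lambda_h,\lambda_{h+1}/g)$. The relevant grid then cuts the window with probability at most $1/g$. We can therefore fix grids for which at most $4\mu|V|/g$ paths are neither short nor long. Set those paths aside.

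For a long path with frame of level $h+1$, one of the two level-$h$ cells next to that of $s(P)$ lies inside $H(P)$. Fix one and call it the *flank* of $P$. The *kind* of $P$ is its period together with the side of its flank. There are $q$ kinds.

*Step 2: regions.* The *points* are the integers in the level-0 cells that meet $(0,|V|+1)$. There are at most $3|V|$ of them, since $\lambda_0\leqslant K$. Let $|I|$ count the points of a cell $I$, and ignore cells without points. A flank $I'$ in a frame $I$ has $|I'|\geqslant|I|/R$.

Let $f(I)$ be the number of paths with frame $I$, divided by $\mu|I|$. Let $\tau(I)$ be the sum of $f$ over $I$ and its ancestors. Since $\sum_If(I)|I|\leqslant|V|$, at most $|V|/g$ points lie in cells with $\tau>g$. Set aside the at most $\mu|V|/g$ paths framed by those cells, and recompute $f$ and $\tau$. Now $\tau\leqslant g$ everywhere.

A cell of positive level is *heavy* if $\lfloor\tau(I)/\delta\rfloor>\lfloor(\tau(I)-f(I))/\delta\rfloor$, and *light* otherwise. A chain of nested cells contains at most $g/\delta$ heavy cells. Along consecutive light cells of a chain, $f$ sums to less than $\delta$.

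A *region* is a single heavy cell or a maximal connected subtree of light cells. Its *bottoms* are the children of its cells that lie outside it. They partition its top cell. Give level-0 cells height 0, and give the top of a region height one more than its highest bottom. Heights are at most $2g/\delta+1$.

*Step 3: groups and credits.* We process the regions upward, merging blocks into *groups*. We also build a partial injection $\varphi$ on the remaining long paths, such that $s(P)$ and $o(\varphi(P))$ lie in one group.

Initially each point holds $\kappa=\lceil\mu/(gq)\rceil\leqslant2\mu/(gq)$ fictitious *credits* of each kind. After a light region is processed, each path framed in it becomes a real credit of its own kind, held by its end. A point never holds more than $2\mu$ credits of one kind.

For a level-0 cell or processed top $Z$ of height $t$, we maintain two properties:

- its points are partitioned into groups of size at most $b\Lambda^t$;
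- it holds at least $\kappa|Z|$ unspent credits of each kind.

Both hold at height 0. Consider a region with top $Z$ of height $t$, and put $B=b\Lambda^{t-1}$. Its current groups have size at most $B$, and each bottom has at least $\lambda_0\geqslant LB$ points.

*Step 4: a light region.* A group is *rich* in a kind if it holds at least $\kappa/2$ credits of that kind per point. In a bottom $Z'$, the rich groups hold at least $\kappa|Z'|/2$ such credits.

Independently give each group at most one label, choosing each kind with probability $1/(gq)$. A group rich in its label is a *donor* of that kind. For one kind, the credits held by its donors in $Z'$ have mean $E\geqslant\mu|Z'|/(2g^2q^2)$ and variance at most $2\mu BE$. By Chebyshev's inequality, they fall below $E/2$ with probability at most $16g^2q^2/L<1/(2q)$. Together with Markov's inequality, this lets us fix labels so that, in every bottom $Z'$:

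- the donors of each kind hold more than $2R\delta\mu|Z'|$ credits of that kind;
- at most a fraction $2/g$ of the region's paths starting in $Z'$ start in donors.

In each bottom, merge the other groups into *receivers* of size less than $2LB$, all but one of size at least $LB$. There are at most $2|Z'|/(LB)$ receivers in $Z'$.

Take the region's paths that start in receivers in order of increasing frame level. Path $P$ spends a credit of its kind from a donor of that kind already acquired by its receiver. If none is left, the receiver first acquires a new such donor in the flank of $P$. If the credit is a real path $P'$, put $\varphi(P)=P'$.

A new donor is always available. Let $I$ be the frame and $I'$ the flank. Only receivers inside $I$ can have acquired donors in $I'$. They have spent fewer than $\delta\mu|I|$ credits, because fewer than that many paths of the region are framed inside $I$. Each has at most one unexhausted donor of the given kind, and these donors hold at most $4\mu|I|/L\leqslant\delta\mu|I|$ credits of that kind in all. The total is below $2R\delta\mu|I'|$, so some donor in $I'$ has not been acquired.

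The donor used by $P$ lies in the flank of a path of the same kind and receiver, with the same or a lower frame. That flank either is the flank of $P$ or lies between $s(P)$ and it. Hence the donor's bottom lies in $H(P)$. A real credit has its window inside that bottom, so $H(\varphi(P))\subseteq H(P)$.

Merge each receiver with its donors. A receiver spends at most $2LB\mu$ credits, so by richness its exhausted donors have at most $4gqLB$ points. The new group has at most $2LB+4gqLB+qB\leqslant\Lambda B$ points. Every path of the region spends at most one credit and then adds one of the same kind. Both properties are preserved.

*Step 5: a heavy cell.* For a path framed by $Z$, let $z(P)$ be the left end of its flank. Form at most $qR$ lists according to the period, the flank, and the side of $z(P)$ on which $v(P)$ lies. Sort each list by increasing $|v(P)-z(P)|$. The window of a path then contains the peaks of all earlier paths in its list.

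Cut each list into batches of $\lceil\mu|Z|/D\rceil$ paths, the last possibly smaller. Pair every batch except the first (the *takers*) with equally many paths of the preceding batch (the *givers*). There are at most $D$ such pairs.

Give each group a vector with one coordinate per pair: the number of takers starting in the group minus the number of givers ending in it. These vectors sum to zero and have $\ell_1$-norm at most $\mu B$.

Order the groups by the Steinitz lemma. Merge consecutive ones into at most $2|Z|/(LB)$ groups of size less than $2LB$. Each merged vector has norm at most $2D\mu B$. Within each new group and pair, let $\varphi$ match as many takers to givers as possible. Counting the first batches, $\varphi$ remains undefined on at most

$$\frac{2qR\mu|Z|}{D}+\frac{4D\mu|Z|}{L}=\frac{\delta\mu|Z|}{g^2}$$

paths framed by $Z$. Credits are untouched, so both properties are preserved.

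*Step 6: conclusion.* The parts are the final groups restricted to $V$. Their size is at most $\lambda_0\leqslant K$. Breaks occur only between blocks, so there are at most $|V|/b+1\leqslant\eta|V|$ of them. Short paths are not outgoing.

In units of $\mu|V|/g$, the other paths on which $\varphi$ is undefined number at most 5 set aside, 2 starting in donors, 6 paid with fictitious credits, and 3 in heavy cells. The total is at most $\eta\mu|V|$.

From an outgoing path $P$ of a part $W$, iterate $\varphi$ until reaching an incoming path of $W$ or a path starting in $W$ on which $\varphi$ is undefined. Since $o(P)\notin W$, the path $P$ is not the image of a path starting in $W$. By injectivity, the sequences of one part terminate and are disjoint. Along a sequence, either the windows are nested or the paths move backward in one list. So a final incoming path has the period of $P$ and its peak in $H(P)$. ■

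### 3.5 Bounded Exchanges

Lemma 3 measures its loss against the largest capacity and ignores prices. The next lemma handles many scales of both.

**Lemma 4.** Under Assumption 1, for every $\varepsilon\in(0,1]$ there is $p=p(\varepsilon,\rho,T)$ with the following property. There is a list of at most $8n$ feasible sets $S'\subseteq S\cup O$, each with $|S'\triangle S|\leqslant p$, such that

$$\sum_{S'}(C(S')-C(S))\leqslant C(O)-C(S),\tag{4a}$$

$$\sum_{S'}(a(S')-a(S))\leqslant a(O)-a(S)+\varepsilon\,a(S\triangle O).\tag{4b}$$

**Proof:** Each member of $X$ will be closed at most once and each member of $Y$ opened at least once. For (4b), we must bound the price of the members of $X$ never closed and of the repeated openings. To *give up* a member of $X$ is to decide never to close it. Members not given up are *active*. Constants in $O(\cdot)$ are absolute.

*Step 1: price classes.* Let $\xi\geqslant3\rho$ be an integer, to be fixed at the end. For an integer offset $\theta$ and $h\in\mathbb Z$, put $A_h=\xi^{\theta+h\xi}$ and

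$$X_h=\{s\in X:A_h\leqslant a_s<A_{h+1}\},$$

$$Y_h=\{o\in Y:A_h/\xi\leqslant a_o<\xi A_{h+1}\}.$$

A member of $Y$ lies in one or two classes. Choose $\theta$ so that those in two classes have total price at most $2a(Y)/\xi$.

Steps 2–5 treat one class. Let $\nu=|X_h\cup Y_h|$ and

$$\ell=\xi^{\xi+3},\quad\gamma=64\ell^3,\quad\Gamma=\gamma^{\ell^3},\quad\eta=1/(\ell\gamma\Gamma).$$

Call a member of $Y$ *cheap* or *dear* if its price is below or above the range of $Y_h$. Let $n_h$ be the number of dear facilities. By Assumption 1(2), every $s\in X_h$ has $u_s\leqslant\rho u_o$ for cheap $o$, and $u_o\leqslant\rho u_s$ for dear $o$. Hence, if $X_h$ is nonempty,

$$\text{at most }\rho Tn_h\min_{s\in X_h}u_s\text{ paths end at dear facilities.}\tag{5}$$

Give up $s\in X_h$ unless, in every period, at most $u_s/4$ of its paths end at dear facilities and

$$\sum_{P\text{ from }s\text{ to }Y_h}1/u_{o(P)}\leqslant\ell.\tag{6}$$

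This gives up at most $4\rho Tn_h+T\nu/\ell$ facilities.

*Step 2: walls and zones.* Insert the remaining members of $X_h\cup Y_h$ at their positions on the line, in order of non-increasing capacity. Initially the line is one *chamber*. Whenever a chamber holds $2\ell+1$ facilities, its median becomes a *wall* and splits it into two open intervals, which are new chambers. There are at most $\nu/\ell$ walls. Give up the walls in $X_h$.

Group the values $\lfloor\log_\gamma u_j\rfloor$ into *bands* of $\ell^3$ consecutive integers. Call a facility *weak* if it has the lowest value of its band, and shift the bands so that at most $\nu/\ell^3$ inserted facilities are weak. Number the nonempty bands in order of insertion. Band $k$ has capacities in $[U_k/\Gamma,U_k)$, where $U_{k+1}\leqslant U_k/\Gamma$. A facility of an earlier band with capacity below $\gamma U_k$ must be a weak member of band $k-1$.

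A *$k$-zone* is a chamber at the moment band $k$ begins. It *inherits* the at most $2\ell$ facilities then inside it, and *owns* the facilities of band $k$ inside it. The final chambers are zones that own nothing. The zones form a tree, in which the children of a $k$-zone are the $(k+1)$-zones inside it.

A zone is *large* if it owns at least $\ell^2$ facilities, and *small* otherwise. A non-final $k$-zone is *spoiled* if one of its bounding walls has capacity below $\gamma U_k$. There are at most $2\nu/\ell^3$ spoiled zones.

Mark the root and all large zones. Going upward, define the *stock* of a small zone as the facilities it owns together with the stocks of its unmarked children. Mark the zone if its stock has at least $\ell^2$ members. At most $\nu/\ell^2$ zones besides the root are marked. A small zone has at most $\ell^2$ children, so every stock has fewer than $2\ell^4$ members.

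Give up the members of $X_h$ inherited by a marked or spoiled zone, and those owned by a spoiled small zone. They number $O(\nu/\ell)$.

We also reserve room at the walls in $Y_h$. Let $n_{szt}$ count the paths from $s\in X_h$ to such a wall $z$ in period $t$. Minimize $\sum_s\chi_s$ over $\chi\in[0,1]^{X_h}$, subject to

$$\sum_sn_{szt}\chi_s\geqslant\frac1\ell\sum_sn_{szt}\quad\text{for all }z,t.$$

An optimal vertex has value at most $\nu/\ell$ and at most $T\nu/\ell$ fractional coordinates. Give up its support. Declare *reserved* the blue paths that end at a wall in $Y_h$ and do not start at a currently active member of $X_h$. Each such wall $z$ has at least $u_z/(2\ell)$ reserved paths per period.

*Step 3: clusters and parts.* There are two sorts of *cluster*:

- the stock of a marked small zone, which is its *top zone*;
- for a child $Z$ of a large $k$-zone, the band-$k$ facilities inside $Z$, together with the stock of $Z$ if $Z$ is unmarked. Its top zone is $Z$.

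The *zones of a cluster* are those from which its stock was collected, including zones that own nothing. No marked zone inherits an active facility. Consequently, every small zone that owns or inherits an active facility is a zone of that facility's cluster. In particular, the active members of a final chamber lie in one cluster.

The *walls of a cluster* are those bounding its top zone or created in one of its zones. Large zones have $O(\nu/\ell)$ children in all, each wall is created in one zone, and the root has no bounding walls. So there are $O(\nu/\ell)$ pairs of a cluster and one of its walls.

For each band $k$, let $V_k$ consist of:

- the active facilities owned by large $k$-zones;
- the members of $Y_h$ owned by large or spoiled $k$-zones;
- the members of $Y_h$ from earlier bands with capacity below $\gamma U_k$.

Then $\sum_k|V_k|\leqslant2\nu$. Partition $V_k$ by Lemma 3, with $\mu=T\gamma U_k$.

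Consider a cluster of the second sort, with top zone $Z$. If $V_k\cap Z$ meets exactly one part, add the cluster's stock, if it has one, to that part. Otherwise make the stock a separate part. If $V_k\cap Z$ meets several parts, also give up the cluster's members of $X_h$. This last case requires a break inside $Z$, so at most $2\eta\nu\cdot2\ell^2\leqslant\nu/\ell$ facilities are given up.

Make each cluster of the first sort a part. Remove given-up facilities from all parts, and drop empty parts. Parts have bounded size, and each active facility lies in exactly one.

The exchange of a part $W$ closes $W\cap X$, except for guards, and opens $W\cap Y$ and some extras. Its set $\mathcal A$ contains the paths starting in $W$, and its set $\mathcal B$ consists of the unreserved paths ending in $W$. Each wall in $Y_h$ also has an exchange of its own, which only opens it and puts all its paths in $\mathcal B$.

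Every member of $Y_h$ now has all its paths in $\mathcal B$ in some exchange. Apart from extras, only walls, weak facilities and facilities owned by spoiled small zones are opened repeatedly. Each is opened at most four times, which gives $O(\nu/\ell)$ repetitions.

*Step 4: diverting requests.* Consider a request $P$ of a part $W$, from $s$ in band $k$ to $o\in Y_h$ in band $k'$. Let $Z$ be the $\max\{k,k'\}$-zone containing $s$. If $Z$ is large, it cannot inherit $s$, so $k'\leqslant k$. The following cases are therefore exhaustive.

- (i) $Z$ is small and $o\in Z$.
- (ii) $Z$ is small and $o\notin Z$. We *divert* $P$ at the wall of $Z$ between $s$ and $o$, which may be $o$ itself.
- (iii) $Z$ is large and $o\in V_k$.
- (iv) $Z$ is large, $o\notin V_k$ and $k'=k$. We divert $P$ at the wall between $s$ and $o$ of the small zone that owns $o$.
- (v) $Z$ is large, $o\notin V_k$ and $k'<k$. Then $u_o\geqslant\gamma U_k$.

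The zones used for diversion are not spoiled. Count the diversions that one $k$-zone causes in one period, over all parts. At most $\ell^2U_k$ concern paths starting or ending at facilities it owns, since these occur only if it is small. By (6), at most $2\ell\cdot\ell U_k$ concern paths from inherited facilities to band $k$. A wall $z$ bounds at most two $k$-zones for each $k$, so the number of requests diverted at $z$ per period is at most

$$\sum_{k:\,\gamma U_k\leqslant u_z}6\ell^2U_k\leqslant\frac{12\ell^2u_z}{\gamma}\leqslant\frac{u_z}{4\ell}.\tag{7}$$

If $z\in Y_h$, give each request diverted at $z$ a different reserved path of its period ending at $z$. If $z\in W$, the request takes the slot of that path. Otherwise $z$ becomes its target.

If $z\in X_h$, consider its paths that are non-principal, or end at a facility that is not dear and has capacity at least $u_z/(4\ell)$. Step 1 leaves at least $u_z/2$ of these per period, and half of them are red. Give each request $P$ diverted at $z$ a different such red path $P'$ of its period, its *relay*.

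Using the relay means adding $P'$ to $\mathcal A$ and giving $P$ the resulting slot at $z$. If $P'$ is non-principal or ends in $W$, this serves $P$ and creates no request. Otherwise let $o(P')$ be the target of $P$. Any slot in the interval $H(P)\cup H(P')$ then suffices: either $P$ takes it directly, or we use the relay and $P'$ takes it.

In both cases, the target of a request diverted at $z$ has capacity at least $u_z/(4\ell)$.

*Step 5: serving the requests.* In case (iii), use the matching of Lemma 3. Its incoming paths are unreserved and are not relays, so they provide slots at their peaks.

If $V_k$ has no break, there are no such requests. Otherwise it splits into at most $2\eta|V_k|$ maximal runs of consecutive members of one part. Apply Lemma 2(a) to the active members of each run, with $w$ their least capacity. Let $\mathcal Z$ consist of their unmatched requests of case (iii) and their requests with dear ends.

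This serves all the former, since they end outside the run. It also serves the latter when they start at a guard. By Lemma 3 and (5), the number of guards over all bands is

$$O\Big(\sum_k\eta T\gamma\Gamma|V_k|+\rho Tn_h\Big)=O(T\nu/\ell+\rho Tn_h).$$

If $n_h>0$, cut the final chambers at the dear facilities into at most $\nu/\ell+2n_h$ pieces. In each piece, apply Lemma 2(a) to the active facilities that are not yet guards and to their remaining requests with dear ends. This serves all such requests with another $O(\nu/\ell+\rho Tn_h)$ guards.

A remaining request that was not diverted takes its own end as target. Within one part, the remaining requests correspond to distinct paths ending at their targets: their own paths, red relays, or blue reserved paths. All targets lie in $Y\setminus W$, and none is dear. So Lemma 2(b) applies, with the following bundles.

- *Requests with cheap ends.* Form one bundle for each start $s$, anchored at $s$. It contributes price at most $(\rho+2)Ta_s/\xi$.

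- *Case (i), and case (v) with $o$ inside the top zone of the cluster of $s$.* Since $o\notin W$, the facility $o$ is inherited by the marked zone from which this cluster was formed. Form one bundle for each cluster and end $o$, anchored at $o$. There are at most $2\ell$ such bundles per marked zone other than the root, and each has $|B|/w_B\leqslant T$.

- *Case (ii).* Form one bundle for each cluster and diverting wall, anchored at that wall, which is a wall of the cluster. By (7), $|B|/w_B\leqslant T$.

- *Case (iv) and the rest of case (v).* The window contains a wall bounding the top zone of the cluster of $s$. Form one bundle for each cluster and such wall, anchored at that wall. The targets have capacity at least $\gamma U_k/(4\ell)\geqslant\ell U_k$, and each start has fewer than $TU_k$ paths. So the ratios $|B|/w_B$ sum to at most $T\nu/\ell$.

In every bundle, the anchor and the target lie in the request's window, enlarged by the window of its relay if it has one. The extras of Lemma 2(b) therefore serve all remaining requests. The last three types contribute at most the price of $O(T\nu/\ell)$ facilities of price $\xi A_{h+1}$.

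A part has a bounded number of bundles, since a cluster has at most $2\ell^4+2$ walls. Each has bounded $|B|/w_B$. Hence $|S'\triangle S|$ is bounded in terms of $\xi$ and $T$.

*Step 6: summation.* There are at most $8n$ exchanges. Each path starting in $X$ belongs to $\mathcal A$ at most once, and each path ending in $Y$ belongs to $\mathcal B$ at least once. Lemma 1 and (3) give feasibility and (4a).

For (4b), prices within a class are at least $A_h/\xi=\xi A_{h+1}/\xi^{\xi+2}$. The terms counting $O(T\nu/\ell)$ facilities therefore cost $O(T/\xi)\,a(X_h\cup Y_h)$.

The terms counting $O(\rho Tn_h)$ facilities concern members of $X_h$, whose prices are below $A_{h+1}$. Summing a geometric series for each member of $Y$ gives $\sum_hn_hA_{h+1}\leqslant2a(Y)/\xi$.

The bundles with cheap ends cost $O(\rho T/\xi)\,a(X)$, and the overlap of classes costs at most $2a(Y)/\xi$. The total excess is $O(\rho T/\xi)\,a(S\triangle O)$. Taking $\xi$ to be a sufficiently large constant times $\rho T/\varepsilon$, rounded up, proves (4b). ■

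### 3.6 Performance Guarantee

**Theorem 1.** Fix $\varepsilon\in(0,1]$, $\rho$ and $T$, and let a feasible instance of (1) satisfy Assumption 1. Let $J^*$ be its optimal value and $A^*$ the total price of the limited facilities in any optimal solution. The Local Search Algorithm runs in polynomial time and returns a feasible solution with

$$J\leqslant J^*+\varepsilon A^*\leqslant(1+\varepsilon)J^*.$$

**Proof:** The algorithm solves $n^{O(p)}$ transportation problems, so it runs in polynomial time. We first show that, in each sub-problem and for every feasible $O$,

$$\hat J_{jk}\leqslant J(O)+\varepsilon a(O).\tag{8}$$

If $O=\emptyset$, the run with $A=0$ gives (8). Otherwise consider the run in which $A$ is the largest price in $O$. Put

$$G=C(O)+\frac{1+\varepsilon'}{1-\varepsilon'}a(O)\leqslant J(O)+4\varepsilon'a(O).$$

For the current set $S$, Lemma 4 gives $\sum_{S'}(\Phi(S')-\Phi(S))\leqslant G-J(S)$.

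Suppose that $J(S)-G>\varepsilon'A$ throughout the run. Since $a(S)\leqslant nA$,

$$\varepsilon'A<\Phi(S)-G\leqslant J(S)-G+2\varepsilon'nA\leqslant3n(J(S)-G).$$

Each iteration lowers $\Phi$ by at least $(J(S)-G)/(8n)$, so it multiplies $\Phi-G$ by at most $1-1/(24n^2)$. Initially $S\supseteq O$, whence $\Phi(S)-G\leqslant2nA$. After the last iteration, $\Phi(S)-G\leqslant\varepsilon'A$, a contradiction. Some iterate therefore has $J(S)\leqslant G+\varepsilon'A$, which gives (8).

Now take an optimal solution, and let $j<k$ be consecutive open members of $N^\infty$, counting the dummies as open. Suppose that a client with $j\leqslant r_i<k$ uses a facility $l<j$. Assumption 1(1) gives $c_{ij}\leqslant c_{il}$, so this demand can move to $j$ at no extra cost. Demand served beyond $k$ can likewise move to $k$.

The solution thus splits into solutions of sub-problems. Adding (8) over them gives $\hat J(0)\leqslant J^*+\varepsilon A^*$. The sub-problems selected by (2) partition the clients and share only facilities of infinite capacity, so the output is feasible. ■

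**Corollary 1.** Under Assumption 1(1), the algorithm is exact when no facility is limited.

This includes the polynomial solvability of CAP proved by Camponogara et al. (2006).

**Corollary 2.** Multi-item lot-sizing with joint set-up costs, hard capacities and monotone holding and backlogging costs has a polynomial-time approximation scheme in each of these cases:

1. capacities are arbitrary and set-up costs are within a constant factor;
2. set-up costs are arbitrary and capacities are within a constant factor.

**Proof:** Take ordering dates as facilities, demands as clients, and $T=1$. The cost of a demand does not decrease as its order moves away from the due date, so Assumption 1 holds. ■

### 3.7 An Illustrative Example

Take the four-well instance of Camponogara et al. (2006). Its prices are $(8,6,10,4)$, and its rows of finite service costs are $(8)$, $(6,4)$, $(10,8)$ and $(6,4,3,1)$. Without capacities, the set $\{1,4\}$ is optimal at cost 37.

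Give each well unit demand and each compressor capacity 2. Compressors 1 and 2 are now both required, which leaves four feasible sets.

| $S$ | $a(S)$ | $C(S)$ | $J(S)$ |
|---|---|---|---|
| $\{1,2,3,4\}$ | 28 | 21 | 49 |
| $\{1,2,3\}$ | 24 | 23 | 47 |
| $\{1,2,4\}$ | 18 | 21 | 39 |
| $\{1,2\}$ | 14 | 26 | 40 |

There is one sub-problem. The run with $A=10$ starts from the first row and moves to the optimal set $\{1,2,4\}$.

### 3.8 Remarks

Theorem 1 cannot be strengthened to a fully polynomial scheme unless P = NP, because the strongly NP-hard instances of Levi et al. (2008) satisfy Assumption 1 with $\rho=T=1$. The constant $p$ given by the proof is enormous, so the guarantee is theoretical.

Exchanges of bounded size need a condition such as Assumption 1(2). Take one client with integer demand $d>p$ and zero service costs. Add one facility of capacity $d$ and price $d^2$, and $d$ facilities of unit capacity and unit price. The large facility alone is a local optimum and costs $d$ times the optimum.

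Splitting demands cannot be avoided in general. With binary $x$ and arbitrary demands, deciding feasibility contains bin packing.

## 4. CONCLUSIONS AND FUTURE WORKS

The exact algorithm for compressor allocation has been extended to an approximation scheme for hard capacities, splittable demands, unimodal service costs and a fixed number of periods. Any two limited facilities must be comparable in price or in capacity, while either quantity alone may vary without bound. On such lot-sizing instances, the published factors 10 and 2 improve to $1+\varepsilon$.

Two questions are left open: whether a polynomial-time scheme exists without Assumption 1(2), and whether one exists when the number of periods is part of the input.
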